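# Optimizers Without Foresight: Causal regret-optimality and fixed momentum schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Casgrain and Kratsios cast the design of an optimization algorithm as a control problem whose cost is the cumulative optimality gap plus a penalty on the steps. Their optimal algorithms must know the whole objective. This paper studies *causal* algorithms, which see only values and gradients at past iterates, and scores them on each objective against that clairvoyant optimum.

For the quadratic penalty, we prove that continuous adaptivity has no worst-case value. Over $T$ steps in dimension at least $(T+2)^2$, the best ratio among all algorithms depending continuously on their observations equals the best ratio among momentum methods with coefficients fixed in advance. This holds for non-convex, convex and strongly convex smooth objectives, and also for the usual criteria on function values and gradient norms. The proof uses Brouwer's theorem in place of an explicit hard function.

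Continuity cannot be dropped in this generality. However, for regret, every algorithm that tolerates small gradient errors is matched by momentum methods drawn at random before the first step. Lastly, for $L$-smooth convex objectives and the penalty $\|\cdot\|^2/2\gamma$, the optimal long-horizon ratio lies between $\sqrt{3\gamma L}$ and $\sqrt{3\gamma L+9}$ once half the initial gap is included in the benchmark.

## 1 Introduction

Fix a horizon $T\ge1$ and constants $\gamma>0$, $L>0$ and $\mu\le L$, where $\mu$ may be negative. We wish to minimize an objective $f:\mathbb R^d\to\mathbb R$ of the following kind, starting from $x_0=0$.

**Assumption 1.** The objective $f$ is differentiable, both $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex, and $f$ attains its minimum, which equals $0$.

We write $\mathcal F_d$ for this class and $\mathcal F=\bigcup_d\mathcal F_d$. Following Casgrain and Kratsios (2021), the *regret* of a path $\boldsymbol x$ and the *value* of $f$ are
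$$\mathcal R_T(f,\boldsymbol x)=\sum_{t=1}^T\Big(f(x_t)+\frac1{2\gamma}\|\Delta x_{t-1}\|^2\Big),\qquad J^T(f)=\min_{\boldsymbol x:\,x_0=0}\mathcal R_T(f,\boldsymbol x),$$
where $\Delta x_t=x_{t+1}-x_t$.

The minimizing path is chosen with full knowledge of $f$, and those authors name this lack of a measurability constraint as a shortcoming. They also ask whether familiar algorithms are regret-optimal in an exact or approximate sense, and how their clairvoyant rates relate to oracle lower bounds.

We impose the missing constraint. A *causal algorithm* $\mathsf a$ on $\mathbb R^d$ is a sequence of Borel maps $\mathsf a_t:(\mathbb R\times\mathbb R^d)^t\to\mathbb R^d$, with iterates
$$x_t=\mathsf a_t\big((f(x_s),\nabla f(x_s))_{s<t}\big).$$
It is *continuous* if each $\mathsf a_t$ is. Examples include Adam, hypergradient tuning, and any optimizer given by a neural network with continuous activations. Such an algorithm may use unlimited memory and may leave the span of its gradients.

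A *momentum method*, also called a fixed-step method, is the special case
$$x_t=-\sum_{s<t}H_{ts}\nabla f(x_s),\tag{1}$$
where the $T(T+1)/2$ numbers $H_{ts}$ depend on neither $f$ nor $d$.

The causal meta-optimization problem is to find the least $\rho$ for which some algorithm guarantees $\mathcal R_T\le\rho J^T(f)$ on every objective. Since the benchmark varies with $f$, one might expect the solution to learn about $f$ and tune itself accordingly. Our main result is that continuous tuning cannot lower $\rho$.

### Summary of Main Contributions

Section 2 proves that optimizing over all continuous causal algorithms gives exactly the same value as optimizing the coefficients in (1). Section 3 shows that discontinuous rules can do strictly better for some criteria, and that a random choice of coefficients accounts for any robust gain in regret. Section 4 treats convex objectives. It determines the square of the optimal long-horizon ratio up to an additive constant (Table 1), and finds the exact threshold $\gamma L=1/3$ up to which a first-order method can keep its cumulative gap below $J^T$.

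### 1.1 Related Work

Performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017) and integral quadratic constraints (Lessard et al., 2016) bound the worst case of a given fixed-step method. Optimizing the coefficients has produced new methods (Kim and Fessler, 2016; Das Gupta et al., 2024). Drori and Taylor (2020) show that such methods can reproduce guarantees proved for greedy subspace search.

Optimality against adaptive algorithms has been established one criterion at a time, by constructing a matching hard function (Drori, 2017, 2026; Drori and Taylor, 2022). Grimmer et al. (2026) instead prove optimality within the fixed-step class. For quadratics, the reduction of adaptive methods to fixed polynomials is classical (Nemirovski, 1992). We know of no general reduction for non-quadratic objectives.

Competitive ratios with movement costs are studied in smoothed online optimization, where the objective changes each round and dimension-free bounds require growth conditions (Chen et al., 2018; Senapati and Vaze, 2023). Clairvoyant benchmarks also appear in linear control (Goel and Hassibi, 2020) and in the minimum-time view of optimization (Mudrik et al., 2026).

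We borrow several techniques:

- Hiding directions by a rotation is due to Nemirovski and Yudin (1983). See Woodworth and Srebro (2016) for random rotations, and Rangan et al. (2019) for the conditioning argument.
- Fixed points for continuous opponents and minimax for arbitrary ones is a pattern familiar from calibration (Foster and Hart, 2021).
- Lemma 11 is the standard inertia argument of $H^\infty$ control (Hassibi et al., 1999).
- The hard function of Section 4 is a smoothed maximum of the type used by Drori (2017).

### 1.2 Notation, Definitions and Conventions

All norms are Euclidean. Since $\min f=0$, algorithms know the optimal value. This strengthens our lower bounds, and momentum methods do not use it.

Our reductions cover more than regret. A *loss* and a *benchmark* are functionals
$$\mathcal L(f,\boldsymbol x)=\sum_{t=1}^T\big(\alpha_tf(x_t)+\beta_t\|\nabla f(x_t)\|^2\big)+\sum_{0\le s<t\le T}\delta_{st}\|x_t-x_s\|^2,$$
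$$B(f)=b_1J^T(f)+b_2f(0)+b_3\operatorname{dist}(0,\operatorname{argmin}f)^2,$$
with non-negative weights and $(b_1,b_2,b_3)\neq0$. Iterates with zero weight model test points at which a gradient is evaluated free of charge.

The *ratio* $\rho(\mathsf a)$ of an algorithm on $\mathbb R^d$ is the infimum of those $\rho\ge0$ for which its iterates satisfy $\mathcal L\le\rho B$ on $\mathcal F_d$. For a momentum method we write $\mathcal L(f,H)$ for the loss, and define $\rho(H)$ using all of $\mathcal F$. Put
$$\rho_{\rm mom}=\inf_H\rho(H),\qquad \rho_{\rm mix}=\inf_{\mathsf m}\ \sup_{f\in\mathcal F:\,B(f)\le1}\int\mathcal L(f,H)\,\mathsf m(dH),$$
where $\mathsf m$ ranges over compactly supported probability measures. By Lemma 8, $\rho_{\rm mix}\le\rho_{\rm mom}<\infty$. Proofs are given in the appendices.

## 2 Optimal Causal Dynamics

Our main theorem identifies the dynamics that suffice for causal optimality.

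**Theorem 1.** *For every loss, every benchmark and every $d\ge(T+2)^2$,*
$$\inf\{\rho(\mathsf a):\mathsf a\text{ is a continuous causal algorithm on }\mathbb R^d\}=\rho_{\rm mom}.$$

Taking $\mathcal L=\mathcal R_T$ and $B=J^T$ reduces the continuous causal regret problem, without loss, to the choice of $T(T+1)/2$ numbers. Taking $B$ to be the squared distance does the same for minimax regret.

The proof rests on two observations. First, once an objective is suitably rotated, any algorithm behaves on it like some momentum method, with coefficients depending on the objective. Second, loss and benchmark are additive over direct sums of objectives. Objectives that are bad for a given $H$ can therefore be blended, and can be chosen continuously in $H$.

Composing these maps sends coefficients to coefficients. At a fixed point, the algorithm uses exactly the coefficients that the objective was built to defeat.

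Theorem 1 also upgrades optimality results stated for fixed-step methods. For example, take $\mu=0$, $\mathcal L=\|\nabla f(x_T)\|^2$ and $B=\operatorname{dist}(0,\operatorname{argmin}f)^2$. Grimmer et al. (2026, Section 5) prove that the Lemniscate method of Kim, Ryu and Das Gupta attains $\rho_{\rm mom}$ for this criterion. The following is then immediate.

**Corollary 2.** *For this criterion, the Lemniscate method is optimal among all continuous causal algorithms in dimension $d\ge(T+2)^2$.*

## 3 Branching and Randomization

Algorithms that branch on their observations need not be continuous, and the distinction matters.

**Proposition 3.** *Let $L=1$ and $B(f)=f(0)$.*

1. *If $\mu=-1$ and $\mathcal L=\|\nabla f(x_T)\|^2$, then $\rho_{\rm mom}\ge1/2$, while a deterministic algorithm has ratio at most $2/T$.*
2. *If $\mu=0$, $T=1$ and $\mathcal L=\|\nabla f(x_1)\|^2+\frac13\|x_1\|^2$, then $\rho_{\rm mom}\ge7/8$, while a deterministic algorithm has ratio at most $6/7$.*

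*The same upper bounds hold for $\rho_{\rm mix}$.*

An objective that is hard for every momentum method is also hard for their mixtures. Proposition 3 thus shows that no such objective could prove Theorem 1 in general.

We next bound what branching can gain. A *randomized algorithm* assigns to each dimension a causal algorithm that also depends measurably on a random seed. For $\eta>0$, suppose that fixed errors $\zeta_t$ with $\|\zeta_t\|\le\eta\sqrt{B(f)}$ are added to the observed gradients. Let $\rho^\eta(\mathsf a)$ be the infimum of those $\rho$ for which $\mathbb E\mathcal L\le\rho B(f)$ for all $f\in\mathcal F$ and all such errors.

**Theorem 4.** *Suppose that $\delta_{t-1,t}>0$ for all $t$, as is the case for regret. Then every randomized algorithm satisfies $\rho^\eta(\mathsf a)\ge\rho_{\rm mix}$ for every $\eta>0$. Moreover,*
$$\lim_{\eta\downarrow0}\ \inf_{\mathsf a}\rho^\eta(\mathsf a)=\rho_{\rm mix}.$$

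Hence any numerically stable guarantee of this form, whether obtained by restarts, line searches or learning, can be approached by drawing $H$ once and never revising it.

## 4 Convex Optimization

Throughout this section $\mu=0$ and $\kappa=\gamma L$. We first construct a momentum method that competes with every path at once.

**Theorem 5.** *For each $c\ge0$ there is a momentum method, depending only on $(T,L,c)$, such that for all $f\in\mathcal F$ and all paths $\boldsymbol w$ with $w_0=0$,*
$$\sum_{t=1}^T\Big(f(x_t)+\frac c2\|\Delta x_{t-1}\|^2\Big)\le\sum_{t=1}^T\Big(f(w_t)+\frac{3L+9c}2\|\Delta w_{t-1}\|^2\Big).\tag{2}$$

The coefficients come from Gaussian elimination on an explicit matrix of order $2T+1$. Applying (2) to a slowed copy of the regret-optimal path gives the price of causality.

**Theorem 6.** *Let $\mathcal L=\mathcal R_T$. Then $\rho_{\rm mix}$ and $\rho_{\rm mom}$ satisfy the bounds of Table 1. The lower bounds also hold for every deterministic algorithm with exact gradients in dimension $d\ge2T+1$.*

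| Benchmark $B$ | Lower bound | Upper bound |
|---|---|---|
| $J^T(f)+\frac12f(0)$ | $\sqrt{3\kappa}-O_\kappa(1/\log(T+1))$ | $\sqrt{3\kappa+9}$ |
| $J^T(f)$ | $4\kappa/21$ | $3\kappa+9$ |

*Table 1: Optimal ratios on smooth convex objectives. The upper bounds hold for every horizon and dimension.*

The rows differ because $J^T$ does not charge for the initial gap. When $\kappa$ is large, the clairvoyant path can jump to a minimizer almost for free.

The constant $3$ in (2) cannot be improved.

**Corollary 7.** *Deterministic causal algorithms satisfying $\sum_{t=1}^Tf(x_t)\le J^T(f)$ on $\mathcal F_d$ exist for all $T$ and $d$ if and only if $\gamma L\le1/3$.*

This makes precise the resemblance between clairvoyant and oracle rates noticed by Casgrain and Kratsios. Measured by cumulative gap, the restriction to one gradient per step costs exactly a movement penalty of $\frac{3L}2\|\Delta x\|^2$.

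## 5 Discussion

For additive benchmarks in high dimension, the search over continuous optimizers is a search over momentum schedules. This does not make adaptivity useless. It may improve performance on particular objectives, and it may give guarantees that are not additive over direct sums, such as rates involving an unknown strong convexity constant.

Several questions remain. We have not shown that the infimum $\rho_{\rm mom}$ is always attained, nor removed the gradient errors from Theorem 4. We do not know whether $\rho_{\rm mix}=\rho_{\rm mom}$ for regret on convex objectives, although for the first benchmark of Table 1 their squares differ asymptotically by at most $9$. Our reductions rely on the quadratic penalty, and other penalties would need a different argument.

## Appendix A. Auxiliary Results

Put $\nu=\max(\mu,0)$ and $h_f=f-\frac\nu2\|\cdot\|^2$. The gradients of $f$ and $h_f$ are $(L+|\mu|)$-Lipschitz, and the descent lemma gives $\|\nabla f\|^2\le2Lf$. For convex $f$ we also use the inequality (Nesterov, 2004, Theorem 2.1.5)
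$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{3}$$

For a strictly lower triangular matrix $M$, the recursion
$$z_t=\sum_{s<t}M_{ts}\nabla h_f(z_s)\tag{4}$$
is the momentum method with $H=-(I+\nu M)^{-1}M$. We write its loss as $\ell(f,M)$, which is continuous in $M$.

### A.1 Direct Sums and Embeddings

**Lemma 8.**

1. *There is a constant $C_0$, independent of the dimension, such that $B(f)\le1$ implies $f(0)+\|\nabla f(0)\|\le C_0$.*
2. *For $f_1,\dots,f_N\in\mathcal F$ and $\lambda_i>0$, the function $f(z^1,\dots,z^N)=\sum_i\lambda_if_i(z^i/\sqrt{\lambda_i})$ lies in $\mathcal F$. It satisfies $B(f)=\sum_i\lambda_iB(f_i)$ and $\mathcal L(f,H)=\sum_i\lambda_i\mathcal L(f_i,H)$.*
3. *$\rho(H)=\sup\{\mathcal L(f,H):B(f)\le1\}<\infty$.*

*Proof.* For any $y$, smoothness and Cauchy–Schwarz give
$$f(0)\le\big(\sqrt{f(y)}+\sqrt{L/2}\,\|y\|\big)^2\le(1+\gamma L)\big(f(y)+\|y\|^2/2\gamma\big).$$
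Hence $f(0)\le(1+\gamma L)J^T(f)$ and $f(0)\le\frac L2\operatorname{dist}(0,\operatorname{argmin}f)^2$, which proves (1).

In (2), the rescaling preserves the curvature bounds. In block $i$ it multiplies momentum iterates, their gradients, minimizers and optimal paths by $\sqrt{\lambda_i}$. Every term of $\mathcal L$ and $B$ splits over the blocks.

Claim (3) follows from (1) and the case $N=1$ of (2). If $B(f)=0$, then $f(0)=0$, the method never moves, and its loss is zero. ∎

For $f\in\mathcal F_n$, let $Y_f$ be the span of an optimal path for $J^T(f)$ and of a minimizer nearest to $0$. Then $\dim Y_f\le T+1$.

**Lemma 9.** *Let $A:\mathbb R^d\to\mathbb R^n$ be linear, with $\|A\|\le1$ and $AA^\top y=y$ for $y\in Y_f$. Then $F(x)=h_f(Ax)+\frac\nu2\|x\|^2$ lies in $\mathcal F_d$, and satisfies $F\ge f\circ A$ and $B(F)\le B(f)$.*

*Proof.* The function $q(x)=\frac12(\|x\|^2-\|Ax\|^2)$ is convex and non-negative, and $F=f\circ A+\nu q$. Both
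$$F-\tfrac\mu2\|\cdot\|^2=\big(f-\tfrac\mu2\|\cdot\|^2\big)\circ A+(\nu-\mu)q$$
and
$$\tfrac L2\|\cdot\|^2-F=\big(\tfrac L2\|\cdot\|^2-f\big)\circ A+(L-\nu)q$$
are convex. On $Y_f$, the map $A^\top$ is an isometry and $F\circ A^\top=f$. Thus $\min F=0$, and no term of $B$ increases. ∎

### A.2 Continuous Choice of a Direction

**Lemma 10.** *Let $K\subset\mathbb R^m$ be compact, let $v_1,\dots,v_k:K\to\mathbb R^d$ be continuous, and let $d>m+k$. For each $\epsilon>0$ there is a continuous unit vector field $e:K\to\mathbb R^d$ with $|\langle e,v_j\rangle|\le\epsilon$ for all $j$. If a subfamily of the $v_j$ is everywhere orthonormal, $e$ can be taken exactly orthogonal to it.*

*Proof.* By uniform approximation, it suffices to prove the first claim for polynomial $v_j$. Let $V(\theta)$ have columns $v_j(\theta)$. The smooth map $(\theta,c)\mapsto V(\theta)c$ on $\mathbb R^{m+k}$ has as its image a cone of measure zero. Choose a unit vector $a$ outside this cone, and put
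$$y_\lambda=(\lambda I+VV^\top)^{-1}a,\qquad\lambda>0.$$

At each $\theta$, the vector $a$ has a non-zero component in $\ker V^\top$, so $\|y_\lambda(\theta)\|$ increases to infinity as $\lambda\downarrow0$. By Dini's theorem, $1/\|y_\lambda\|\to0$ uniformly on $K$. Since $\|V^\top y_\lambda\|^2\le\langle a,y_\lambda\rangle\le\|y_\lambda\|$, the field $e=y_\lambda/\|y_\lambda\|$ satisfies $\|V^\top e\|^2\le1/\|y_\lambda\|$.

For the last claim, start from a smaller tolerance and apply one Gram–Schmidt step, which changes $e$ by a uniformly small amount. ∎

### A.3 Causal Completion of Squares

**Lemma 11.** *Let $Q(g,u)$ be a quadratic form in real variables $g_0,\dots,g_T,u_1,\dots,u_T$, with $Q(0,\cdot)$ positive definite. Suppose that for each $0\le n\le T$ and each $g\ne0$ with $g_s=0$ for $s<n$,*
$$\min\{Q(g,u):u_k=0\text{ for }k\le n\}<0.$$
*Then there are linear forms $u_k=u_k(g_0,\dots,g_{k-1})$ for which $Q(g,u)\le0$ for all $g$.*

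*Proof.* Order the variables as $g_0,u_1,g_1,\dots,u_T,g_T$, and restrict $Q$ to any final segment of this list. The $u$-block is positive definite, and its Schur complement is negative definite by hypothesis. The restricted determinant is therefore non-zero, with sign $(-1)^j$, where $j$ counts the $g$-variables in the segment.

We can thus complete squares from the last variable to the first. Each pivot is a ratio of consecutive determinants, so
$$Q=\sum_kd_k(u_k-l_k)^2-\sum_sd'_s(g_s-l'_s)^2,\qquad d_k,d_s'>0,$$
where $l_k$ and $l_s'$ are linear in the variables preceding $u_k$ and $g_s$, respectively. Set $u_k=l_k$ recursively. ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Theorem 1

Momentum methods are continuous, which gives one inequality. For the other, fix a continuous algorithm $\mathsf a$ on $\mathbb R^d$ and $0\le\rho<\rho_{\rm mom}$. For each $\eta\in(0,1)$ we construct $F\in\mathcal F_d$ with $B(F)\le1$ on which $\mathsf a$ has loss at least $\rho-o(1)$ as $\eta\to0$. Constants in $O(\cdot)$ depend only on $\mathsf a$ and the fixed problem parameters.

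**Step 1: An a priori bound.** Every oracle answer $(v_t,g_t)$ used below, whether simulated or genuine, satisfies
$$|v_t|+\|g_t\|\le C_1(1+\|x_t\|)^2,\tag{5}$$
with $C_1$ depending only on $C_0$, $L$ and $\mu$. The maps $\mathsf a_t$ are bounded on bounded sets. By induction, all histories satisfying (5) lie in one compact set, and $\|x_t\|\le R$ for some $R$ independent of $\eta$.

Let $K$ be the compact convex set of matrices $M$ in (4) whose rows have norm at most $R/\eta$. It lies in a space of dimension $m=T(T+1)/2$.

**Step 2: A continuous family of hard objectives.** For each $M\in K$, Lemma 8 gives an $f$ with $B(f)\le1$ and $\ell(f,M)>\rho$. By continuity and compactness, there are finitely many such $f_1,\dots,f_N$ with
$$\min_{M\in K}\max_i\ell(f_i,M)>\rho.$$

Take probability weights $\lambda_i(M)\propto\exp(\Lambda\,\ell(f_i,M))$. These are positive and continuous, and the weighted mean of the $\ell(f_i,M)$ is within $(\log N)/\Lambda$ of their maximum. For large $\Lambda$, the direct sum $f_M$ of Lemma 8 therefore satisfies
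$$B(f_M)\le1,\qquad\ell(f_M,M)>\rho\qquad\text{for all }M\in K.\tag{6}$$
All $f_M$ are defined on the same $\mathbb R^n$. Writing $h_M=h_{f_M}$, both $h_M(z)$ and $\nabla h_M(z)$ are jointly continuous in $(M,z)$.

**Step 3: Simulation.** Let $\tau_0,\dots,\tau_T$ be the standard basis of $\mathbb R^{T+1}$. We build orthonormal vectors $\hat e_t\in\mathbb R^n\times\mathbb R^{T+1}$ and $e_t\in\mathbb R^d$, all continuous in $M$. Starting from $x_0=0$, do the following for $t=0,\dots,T$.

1. For $t\ge1$, let $x_t=\mathsf a_t((v_s,g_s)_{s<t})$.
2. Put $\hat z_t=\sum_{j<t}\langle x_t,e_j\rangle\hat e_j$, and let $z_t\in\mathbb R^n$ be its first component.
3. Put $q_t=(\nabla h_M(z_t),\eta\tau_t)$. The $q_t$ are linearly independent. Let $\hat e_t$ be the next vector in their Gram–Schmidt orthonormalization.
4. Choose a continuous unit field $e_t$, orthogonal to $e_0,\dots,e_{t-1}$, with $|\langle e_t,x_s\rangle|\le\eta$ for all $s\le t$. Lemma 10 applies because $d>m+2T$.
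5. Answer with $v_t=h_M(z_t)+\frac\nu2\|x_t\|^2$ and $g_t=\sum_{j\le t}\langle q_t,\hat e_j\rangle e_j+\nu x_t$.

Since $\|z_t\|\le\|\hat z_t\|\le\|x_t\|$ and $B(f_M)\le1$, these answers satisfy (5).

Write $\hat z_t=\sum_{s<t}\Theta(M)_{ts}\,q_s$. The second component of $\hat z_t$ is $\eta$ times row $t$ of $\Theta(M)$. Hence $\Theta$ is continuous and maps $K$ into $K$.

By Brouwer's theorem there is an $M$ with $\Theta(M)=M$. Fix it, and write $f=f_M$ and $h=h_M$. The path $\boldsymbol z$ now satisfies (4), so $\mathcal L(f,\boldsymbol z)>\rho$ by (6).

**Step 4: Realization in $\mathbb R^d$.** Let $E$ be the span of the $\hat e_j$ and $Y_f\times\{0\}$. Since $d\ge3T+2$, there is a linear isometry $W:E\to\mathbb R^d$ with $W\hat e_j=e_j$ that sends the orthogonal complement of the $\hat e_j$ in $E$ to vectors orthogonal to every $x_t$. Extend $W$ by zero on $E^\perp$.

Let $Ax$ be the first component of $W^\top x$. Then $\|A\|\le1$ and $AA^\top y=y$ on $Y_f$. By Lemma 9, the function $F=h\circ A+\frac\nu2\|\cdot\|^2$ lies in $\mathcal F_d$ and has $B(F)\le1$.

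By the choice of the $e_j$,
$$W^\top x_t=\hat z_t+\sum_{j\ge t}\langle x_t,e_j\rangle\hat e_j=\hat z_t+O(\eta),$$
so $Ax_t=z_t+O(\eta)$. Also,
$$g_t=Wq_t+\nu x_t=A^\top\nabla h(z_t)+\nu x_t+O(\eta).$$
Consequently,
$$v_t=F(x_t)+O(\eta),\qquad g_t=\nabla F(x_t)+O(\eta).\tag{7}$$

Since $q_t\in E$, we have $Ag_t=\nabla h(z_t)+\nu Ax_t=\nabla f(z_t)+O(\eta)$. Comparing the losses term by term, using $F\ge f\circ A$ and $\|A\|\le1$, gives
$$\mathcal L(F,\boldsymbol x)\ge\mathcal L(f,\boldsymbol z)-O(\eta)\ge\rho-O(\eta).$$

**Step 5: The genuine run.** Let $\boldsymbol x'$ be the path of $\mathsf a$ on $F$ with exact answers. Both histories lie in the compact set of Step 1, on which each $\mathsf a_t$ is uniformly continuous. On the ball of radius $R$, the functions $F$ and $\nabla F$ are bounded and Lipschitz, uniformly in $\eta$.

Induction on $t$ using (7) now gives $\|x'_t-x_t\|\to0$ as $\eta\to0$. Hence $\mathcal L(F,\boldsymbol x')\ge\rho-o(1)$, and so $\rho(\mathsf a)\ge\rho$. ∎

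## Appendix C. Proofs for Section 3

### C.1 Proof of Proposition 3

**Part 1.** Run a momentum method on $f_\theta(x)=1-\cos(x+\theta)$ for $\theta\in[0,\pi]$. It does not move when $\theta\in\{0,\pi\}$. By continuity, $\theta+x_T=\pi/2$ for some $\theta$. There the loss is $1$, while $f_\theta(0)\le2$.

Gradient descent with unit step satisfies $\sum_{t<T}\|\nabla f(x_t)\|^2\le2f(0)$. Taking $x_T$ to be the earlier iterate with the smallest gradient gives the ratio $2/T$. So does taking a uniformly random earlier iterate, as in Ghadimi and Lan (2013), and this is a mixture of momentum methods.

**Part 2.** Write $g_t=\nabla f(x_t)$ and $x_1=-\lambda g_0$. On $f(x)=\frac12(x+1)^2$ the ratio is $2(1-\lambda)^2+\frac23\lambda^2$, which is at least $7/8$ for $\lambda\le0$ and for $\lambda\ge9/8$.

For $0\le\lambda\le9/8$, take $f(x)=\psi(x+1+\lambda)$, where $\psi(y)=y^2/2$ for $|y|\le1$ and $\psi(y)=|y|-\frac12$ otherwise. Then $g_0=g_1=1$ and
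$$\mathcal L-\tfrac78B=1+\tfrac13\lambda^2-\tfrac78\big(\lambda+\tfrac12\big)=\tfrac13\big(\lambda-\tfrac98\big)\big(\lambda-\tfrac32\big)\ge0.$$

For the upper bound, take any $f\in\mathcal F$. With $\lambda=1$, inequality (3) and $f(x_1)\ge\frac12\|g_1\|^2$ give $f(0)\ge\|g_1\|^2+\frac12\|g_0\|^2$. The loss is then at most $f(0)-\frac16\|g_0\|^2$. With $\lambda=0$ the loss is $\|g_0\|^2$.

Averaging these bounds with weights $6/7$ and $1/7$ gives $\frac67f(0)$. Both bounds are observed at time $0$, so a deterministic algorithm can choose the smaller. ∎

### C.2 Proof of Theorem 4

Fix $\eta>0$ and $0\le\rho<\rho_{\rm mix}$. Any path with $\mathcal L\le\rho$ stays in the ball of radius $R=\sum_t\sqrt{\rho/\delta_{t-1,t}}$. Let $K$ be the set of matrices $M$ whose rows have norm at most $2R/\eta$.

**Step 1: One objective for all of $K$.** By Lemma 8, the set $\{\ell(f,\cdot):B(f)\le1\}$ is convex in $C(K)$. Suppose it misses the open convex set $\{\psi:\min\psi>\rho\}$. The Hahn–Banach and Riesz theorems then give a separating measure, which is non-negative because the second set is closed under adding non-negative functions.

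After normalization, this measure has $\int\ell(f,M)\,d\mathsf m\le\rho$ whenever $B(f)\le1$, contradicting $\rho<\rho_{\rm mix}$. So some $f\in\mathcal F_n$ with $B(f)\le1$ has $\min_K\ell(f,\cdot)>\rho$. Rescaling, we may assume $B(f)=1$. Write $h=h_f$.

**Step 2: Random rotation.** Split $\mathbb R^d=\mathbb R^n\times\mathbb R^T\times\mathbb R^{d-n-T}$. Let $\Pi$ project onto the first two factors, and let $\tau_0,\dots,\tau_{T-1}$ be the standard basis of the second.

Draw a Haar orthogonal matrix $U$, and let $Ax$ be the first component of $U^\top x$. Put $F=h\circ A+\frac\nu2\|\cdot\|^2$. This is a rotated direct sum of $f$ and $\frac\nu2\|\cdot\|^2$. Hence $B(F)=1$ and $\mathcal L(F,\boldsymbol x)\ge\mathcal L(f,\boldsymbol z)$, where $z_t=Ax_t$.

Use the errors $\zeta_t=\eta U(0,\tau_t,0)$, and fix the algorithm's seed. With $q_t=(\nabla h(z_t),\eta\tau_t,0)$, the algorithm observes $h(z_t)+\frac\nu2\|x_t\|^2$ and $Uq_t+\nu x_t$. Define
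$$\hat x_t=U^\top x_t,\qquad V_t=\operatorname{span}\{\hat x_s,q_s:s<t\}.$$
Let $\xi_t$ be the normalized component of $\hat x_t$ orthogonal to $V_t$, or zero if that component vanishes.

Reveal $\hat x_0,Uq_0,\hat x_1,Uq_1,\dots$ in turn. Each is the image under $U^\top$ or $U$ of a vector determined by the earlier ones. So $U$ remains conditionally uniform among orthogonal matrices consistent with what has been revealed.

In particular, given the past, $\xi_t$ is zero or uniform on the unit sphere of $V_t^\perp$. The quantity $\epsilon^2=\sum_{t=1}^T\|\Pi\xi_t\|^2$ therefore satisfies
$$\mathbb E\epsilon^2\le\frac{T(n+T)}{d-2T}.\tag{8}$$

**Step 3: The run is almost a momentum method.** Suppose that $\epsilon\le\frac12$ and $\mathcal L(F,\boldsymbol x)\le\rho$. By induction,
$$\hat x_t=\sum_{s<t}M_{ts}q_s+r_t,\qquad r_t\in\operatorname{span}\{\xi_s:s\le t\},$$
for some coefficients $M$. The non-zero $\xi_s$ are orthonormal, so $\|\Pi r_t\|\le\epsilon\|r_t\|$. Since $(I-\Pi)r_t=(I-\Pi)\hat x_t$, it follows that $\|r_t\|\le2R$.

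The second component of the displayed identity gives $\eta\|M_{t\cdot}\|\le R+2\epsilon R$, so $M\in K$. The first component says that $\boldsymbol z$ satisfies (4) up to errors of norm at most $2\epsilon R$. As $\nabla h$ is Lipschitz,
$$\mathcal L(F,\boldsymbol x)\ge\mathcal L(f,\boldsymbol z)\ge\min_K\ell(f,\cdot)-C\epsilon,$$
with $C$ independent of $d$ and the seed.

This is a contradiction once $\epsilon$ is below some fixed $\epsilon_0>0$. By (8) and Markov's inequality, $\mathbb E\mathcal L\ge\rho-o(1)$ as $d\to\infty$, uniformly in the seed. By Tonelli's theorem, some fixed $U$ achieves this bound in expectation over the seed. Thus $\rho^\eta(\mathsf a)\ge\rho$.

**Step 4: The limit.** Let $\mathsf m$ be compactly supported. If $B(f)=0$ there are no errors and no loss, so by scaling assume $B(f)=1$. By Lemma 8 and the Lipschitz bound on $\nabla f$, the errors change the iterates and the loss by $O(\eta)$, uniformly over $f$ and $H\in\operatorname{supp}\mathsf m$. Letting $\eta\to0$ and then optimizing over $\mathsf m$ completes the proof. ∎

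## Appendix D. Proofs for Section 4

Dividing all costs by $L$, we assume $L=1$ and $\gamma=\kappa$.

### D.1 Proof of Theorem 5

**Step 1: Reduction to a quadratic form.** Define
$$\Gamma_t=t(t+1)(t+2),\qquad\omega_k=1-\frac{k(k+1)}{(T+1)(T+2)},\qquad\sigma_k=\sum_{t=k}^T\frac1{\Gamma_t}=\frac{\omega_k}{2k(k+1)}.$$
For $0\le s\le T$ and $1\le k\le T$, put
$$a_s=(\Gamma_{s+1}-\Gamma_s)\sigma_{s+1}=\tfrac32\omega_{s+1},\qquad N_k=\Gamma_k\sigma_k=\tfrac{k+2}2\,\omega_k.$$
Note that $a_T=0$ and $N_k\ge1$.

Write $g_s=\nabla f(x_s)$ and $u_k=\Delta x_{k-1}$. Summation by parts, convexity and (3) give
$$\begin{aligned}\Gamma_t\big(f(x_t)-f(w_t)\big)&=\sum_{s<t}(\Gamma_{s+1}-\Gamma_s)\big(f(x_s)-f(w_t)\big)+\sum_{k=1}^t\Gamma_k\big(f(x_k)-f(x_{k-1})\big)\\&\le\sum_{s<t}(\Gamma_{s+1}-\Gamma_s)\langle g_s,x_s-w_t\rangle+\sum_{k=1}^t\Gamma_k\big(\langle g_k,u_k\rangle-\tfrac12\|g_k-g_{k-1}\|^2\big).\end{aligned}$$

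Divide by $\Gamma_t$, sum over $t$, and expand $x_s$ and $w_t$ in increments. This yields
$$\sum_{t=1}^T\big(f(x_t)-f(w_t)\big)\le\sum_{k=1}^T\big(\langle r_k,u_k\rangle-\langle p_k,\Delta w_{k-1}\rangle\big)-\tfrac12D(g)^2,$$
where
$$S_k=\sum_{s\ge k}a_sg_s,\qquad r_k=N_kg_k+S_k,$$
$$p_k=\sum_{s<T}a_s\min\Big(1,\frac{\sigma_k}{\sigma_{s+1}}\Big)g_s,\qquad D(g)^2=\sum_{k=1}^TN_k\|g_k-g_{k-1}\|^2.$$

By Young's inequality, (2) follows if for some $c'>c$ we can make
$$Q(g,u)=\sum_{k=1}^T\Big(\langle r_k,u_k\rangle+\frac{c'}2\|u_k\|^2+\frac{\|p_k\|^2}{2(3+9c)}\Big)-\frac12D(g)^2$$
non-positive, with each $u_k$ a fixed linear combination of $g_0,\dots,g_{k-1}$.

The form splits over coordinates, so we may take all variables scalar. By Lemma 11 it suffices to show that, for each $n$ and each $g\ne0$ vanishing before index $n$,
$$\|p\|^2<(3+9c)\Big(D(g)^2+\frac1{c'}\|r_{>n}\|^2\Big),\tag{9}$$
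where $r_{>n}=(r_k)_{k>n}$. For $n=T$ this holds because $p=0$ and $D(g)>0$. Assume $n<T$, and write $g=g_n\mathbf 1_n+g'$, where $\mathbf 1_n$ is the unit sequence at $n$.

**Step 2: The first entry.** Let $j=n+1$. For $k>j$ we have $\sigma_k/\sigma_j\le j(j+1)/(k(k+1))$, and
$$\sum_{k>j}\frac1{k^2(k+1)^2}\le\sum_{k>j}\frac1{(k-1)k(k+1)(k+2)}=\frac1{3j(j+1)(j+2)}.$$
Hence $\|p(\mathbf 1_n)\|^2<a_n^2\cdot\frac43j\le3j\omega_j$. On the other hand, $D(\mathbf 1_n)^2=N_n+N_{n+1}\ge j\omega_j$, with the convention $N_0=0$.

There is therefore a $\vartheta<\sqrt3$, depending only on $T$, with $\|p(\mathbf 1_n)\|\le\vartheta D(\mathbf 1_n)$ for all $n$. The triangle inequality, applied to the terms $k=n$ and $k=n+1$ of $D(g)$, gives
$$|g_n|D(\mathbf 1_n)\le D(g)+X,\qquad X=N_{n+1}|g_{n+1}|.\tag{10}$$

**Step 3: The remaining entries.** For $1\le k<T$, the sequence
$$\theta_k=\frac{N_k}{a_k}=\frac{k+2}3\Big(1+\frac{2(k+1)}{(T+1)(T+2)\,\omega_{k+1}}\Big)$$
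is increasing. Moreover,
$$2N_kg_kS_k=2\theta_k(S_k-S_{k+1})S_k\ge\theta_k(S_k^2-S_{k+1}^2).$$
Expanding $r_k^2$ and summing by parts, with $S_T=0$, we obtain
$$\|r_{>n}\|^2\ge X^2+\frac{n+3}3S_{n+1}^2+\sum_{k>n}S_k^2\ge X^2+Z^2,\qquad Z^2=\frac13\sum_{j=0}^TS_j(g')^2.\tag{11}$$

Next, $p_k=\sum_{j=0}^{k-1}P_{kj}S_j$, where $P_{kj}=\sigma_k(1/\sigma_{j+1}-1/\sigma_j)\ge0$ and $1/\sigma_0=0$. Each row of $P$ sums to one. The identities
$$\frac1{\sigma_{j+1}}-\frac1{\sigma_j}=\frac{4(j+1)}{\omega_j\omega_{j+1}},\qquad\omega_j=\frac{(T+1-j)(T+2+j)}{(T+1)(T+2)},$$
$$\sum_{k=j+1}^T\sigma_k=\frac{(T+1-j)(T-j)}{2(j+1)(T+1)(T+2)}$$
show that column $j$ sums to
$$\frac{2(T+1)(T+2)}{(T+2+j)(T+3+j)}\le2.$$
Jensen's inequality then gives $\|p(g')\|^2\le6Z^2$.

**Step 4: Conclusion.** Combining these bounds and using Cauchy–Schwarz,
$$\|p(g)\|\le\vartheta D(g)+\sqrt3X+\sqrt6Z\le\vartheta D(g)+3\|r_{>n}\|.$$
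A second application of Cauchy–Schwarz gives
$$\|p\|^2\le(\vartheta^2+9c')\big(D(g)^2+\|r_{>n}\|^2/c'\big).$$

The last factor is positive. Indeed, $r_{>n}=0$ forces $g'=0$ by back substitution, and then $D(g)>0$. Choosing $c'>c$ with $\vartheta^2+9c'<3+9c$ proves (9). ∎

### D.2 Proof of Theorem 6

**Upper bounds.** Use Theorem 5 with $c=1/\kappa$, and let $\boldsymbol y$ attain $J^T(f)$. Taking $\boldsymbol w=\boldsymbol y$ gives the ratio $3\kappa+9$.

Now put $\rho=\sqrt{3\kappa+9}$ and interpolate $\boldsymbol y$ linearly on $[0,T]$. For $\tau$ uniform on $[0,1]$, set $w_0=0$ and $w_t=y((t-\tau)/\rho)$ for $t\ge1$. Cauchy–Schwarz gives
$$\sum_t\|\Delta w_{t-1}\|^2\le\frac1\rho\sum_t\|\Delta y_{t-1}\|^2.$$
Convexity and non-negativity of $f$ give
$$\mathbb E\sum_{t=1}^Tf(w_t)=\rho\int_0^{T/\rho}f(y(s))\,ds\le\rho\Big(\frac12f(0)+\sum_{t=1}^Tf(y_t)\Big).$$
Averaging (2) over $\tau$ yields $\mathcal R_T\le\rho\,(J^T(f)+\frac12f(0))$.

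**A hard objective.** On $\mathbb R^{T+1}$, with superscripts denoting coordinates, define
$$\psi_n(y)=\frac1n-\frac{y^{(n)}}{\sqrt{n(n+1)}},\qquad\psi=\max(0,\psi_1,\dots,\psi_{T+1}),$$
$$f(x)=\min_y\Big(\psi(y)+\frac12\|x-y\|^2\Big).$$
This Moreau envelope lies in $\mathcal F$ and satisfies $f\le\psi$. At the minimizing point $y=x-\nabla f(x)$ we have
$$y^{(n)}=x^{(n)}+\frac{\lambda_n}{\sqrt{n(n+1)}},$$
where $0\le\lambda_n\le1$, and $\lambda_n>0$ only if $\psi_n(y)=\psi(y)$.

Suppose $x$ is supported on the first $t\le T$ coordinates. Then
$$f(x)\ge\psi(y)\ge\psi_{t+1}(y)\ge\frac1{t+1}-\frac1{(t+1)(t+2)}=\frac1{t+2}.$$
If $\lambda_n>0$ for some $n\ge t+2$, then $\psi_n(y)<1/n\le\psi(y)$, a contradiction. So $\nabla f(x)$ is supported on the first $t+1$ coordinates. By induction, every momentum method satisfies
$$\sum_{t=1}^Tf(x_t)\ge\sum_{t=1}^T\frac1{t+2}\ge\mathsf H-\frac32,\qquad\mathsf H=\sum_{n=1}^{T+1}\frac1n.\tag{12}$$

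For an arbitrary deterministic algorithm in dimension $d\ge2T+1$, use $f\circ A$, where $A$ has orthonormal rows and row $t+1$ is chosen orthogonal to $x_0,\dots,x_t$. The answer at $x_t$ depends only on the first $t+1$ rows, so this choice is consistent. The bound (12) follows again, and the benchmarks are unchanged.

**Its clairvoyant value.** Let $v(s)=s/4$ for $0\le s\le2$ and $v(s)=1-1/s$ for $s\ge2$. Then $v(s)\ge1-1/s$ for all $s>0$, and $\int_0^\infty v'(s)^2ds=\frac16$. With $\theta=\sqrt{12\kappa}$, set
$$w_t^{(n)}=\sqrt{\frac{n+1}n}\;v\Big(\frac{\theta t}n\Big).$$
Then $\psi_n(w_t)\le1/(\theta t)$ for every $n$, and Cauchy–Schwarz gives
$$\sum_t|\Delta w_{t-1}^{(n)}|^2\le\frac{\theta(n+1)}{6n^2}.$$
Therefore
$$J^T(f)\le\frac{\mathsf H}\theta+\frac{\theta(\mathsf H+2)}{12\kappa}=\frac{\mathsf H+1}{\sqrt{3\kappa}}.\tag{13}$$
Since $f(0)\le1$ and $\mathsf H\ge\log(T+1)$, (12) and (13) give the first lower bound.

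For the second, use the objective above with only the pieces $\psi_1$ and $\psi_2$. Then $f(x_1)\ge1/3$. Jumping at once to the minimizer $(\sqrt2,\sqrt{3/2})$ shows that $J^T(f)\le7/(4\kappa)$, so the ratio is at least $4\kappa/21$. ∎

### D.3 Proof of Corollary 7

If $\kappa\le1/3$, apply Theorem 5 with $c=0$ to a path attaining $J^T(f)$. If $\kappa>1/3$, the lower bound in (12) exceeds the upper bound in (13) for large $T$. ∎
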